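# The Intrinsic $\mathcal H_2$-Norm and Gramian of Stable Quadratic-Bilinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$-norm and the controllability Gramian of a quadratic-bilinear (QB) system are defined through its matrices, and two QB systems with the same input-output behavior can have different norms. We determine how small these quantities can be made by rewriting the system exactly. All systems have a Hurwitz linear part and zero initial state. We define an intrinsic Gramian by integrating the Volterra kernels against the reciprocal of an explicit polynomial weight. It is finite if and only if some finite-dimensional QB lifting has a Gramian. In that case it is the infimum of the lifted Gramians on the original state, and it gives the infimum of the $\mathcal H_2$-norm over all equivalent QB systems. The corresponding formula for the truncated norm needs no finiteness assumption. We then identify the supremum of the input scalings for which some lifting has a Gramian. It is the threshold below which, for complex inputs, the state stays uniformly bounded during the life span of a fixed scalar Riccati equation. In particular, every bilinear system with a Hurwitz linear part has a QB lifting with a Gramian, even without mean-square stability. The infima need not be attained, and we give no bound on the dimension of the liftings.

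## 1. Introduction

Many nonlinear control systems become quadratic once auxiliary variables are added [2, 8]. This has made it worthwhile to develop model order reduction (MOR) for *quadratic-bilinear* (QB) systems

$$
\Sigma:\quad \dot x=Ax+H(x\otimes x)+\sum_{k=1}^m N_kxu_k+Bu,\qquad y=Cx,\qquad x(0)=0. \tag{1.1}
$$

Here the matrices are real, $x(t)\in\mathbb R^n$, and $u$ is locally square integrable. We call $\Sigma$ *stable* if $A$ is Hurwitz.

Benner and Goyal [3] introduced a controllability Gramian for (1.1) through the equation

$$
AP+PA^T+H(P\otimes P)H^T+\sum_{k=1}^mN_kPN_k^T+BB^T=0. \tag{1.2}
$$

We say that a stable system *has a Gramian* if (1.2) has a positive semidefinite solution, and we write $P$ for the least one. Benner, Goyal and Gugercin [4] defined an $\mathcal H_2$-norm, equal to $\operatorname{tr}(CPC^T)^{1/2}$ when $P$ exists. They also defined a truncated norm, on which their reduction method TQB-IRKA is based.

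For linear and bilinear systems [14], the $\mathcal H_2$-norm depends only on the input-output map. For QB systems this fails. Kramer and Willcox [9] use the defining relation of an auxiliary variable to move terms between $A$ and $H$. The trajectories stay the same, but the truncated Gramians change. The norm, and possibly the existence of a Gramian, therefore depend on a modeling choice. We ask what the best choice can achieve.

To make this precise, call two stable QB systems *equivalent* if, for every input, their outputs agree as long as both states exist. A *lifting* of $\Sigma$ is a stable finite-dimensional QB system $\widetilde\Sigma$ together with a matrix $E$ such that, for every input, $x$ and $\widetilde x$ have the same maximal interval of existence and $x=E\widetilde x$. With the output matrix $CE$, a lifting is equivalent to $\Sigma$.

The earlier results on Gramians that we know concern a given realization. Sufficient conditions for their existence appear in [3, 11, 13]. When no Gramian exists, the usual remedy is to rescale the input [4, 5]. Redmann bounded the output in terms of the $\mathcal H_2$-norm, first for bilinear systems [10] and recently, using binary trees, for QB systems [11]. The latter paper is the closest work to ours. An $\mathcal H_2$ theory for bilinear systems with quadratic outputs is given in [7], and weighted Hilbert spaces of Volterra kernels go back at least to [6]. We are not aware of earlier work that optimizes the norm or the Gramian over all realizations.

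In Section 2, we compare the kernels used in [4] with the ordinary Volterra kernels. This produces a universal weight. In Section 3, we use the weight to define an intrinsic Gramian $P_*$ and prove two main results for stable systems.

- Some lifting has a Gramian if and only if $P_*$ is finite. In that case $P_*$ is the infimum of $E\widetilde PE^T$ over these liftings (Theorem 3.4).
- The supremum of the input scalings for which some lifting has a Gramian equals a threshold for boundedness of the state under complex inputs (Theorem 3.6).

Section 4 contains two examples, and Section 5 concludes. The longer proofs are in the appendices.

**Notation:**

- $|\cdot|$ is the Euclidean or spectral norm, and $e_k$ is the $k$th unit vector.
- $X\preceq Y$ means that $Y-X$ is positive semidefinite.
- $\|\cdot\|$ without a subscript is an $L^2$-norm.
- $c$ is a positive constant that may change from line to line.
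- For an input $u$, the function $z$ is the maximal solution of
$$
\dot z=z^2+|u|^2(1+z),\qquad z(0)=0. \tag{1.3}
$$

## 2. Tree Kernels, Volterra Kernels and their Properties

We first write the definitions of [3, 4] in terms of trees; compare [11]. A *tree* is a finite ordered rooted tree whose vertices have at most two children. Vertices with zero or one child are *input vertices*, and each carries a label in $\{1,\dots,m\}$. Their number is the *degree*. A tree of degree $d$ has at most $2d-1$ vertices, so there are at most $(9m)^d$ such trees.

Assign a positive length to every vertex. The resulting *timed trees* of degree $d$ form a finite disjoint union of orthants $\mathbb T_d$, with Lebesgue measure. Put $\mathbb T=\bigsqcup_{d\ge1}\mathbb T_d$. If the root of $\theta\in\mathbb T$ has length $t$, the *tree kernel* of $\Sigma$ is

$$
g(\theta)=\begin{cases}
e^{At}Be_k,&\text{root a leaf with label }k,\\
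e^{At}N_k\,g(\theta'),&\text{root with label }k\text{ and subtree }\theta',\\
e^{At}H\big(g(\theta')\otimes g(\theta'')\big),&\text{root with subtrees }\theta',\theta''.
\end{cases} \tag{2.1}
$$

The full and truncated norms of [4] are

$$
\|\Sigma\|_{\mathcal H_2}^2=\int_{\mathbb T}|Cg|^2,\qquad
\|\Sigma\|_{\mathcal H_2^{(\mathcal T)}}^2=\int_{\mathbb T_1\cup\mathbb T_2}|Cg|^2 .
$$

For stable $\Sigma$, the matrices $P_d=\int_{\mathbb T_d}gg^T$, with $P_0=0$, satisfy

$$
AP_d+P_dA^T+\sum_{i+j=d}H(P_i\otimes P_j)H^T+\sum_kN_kP_{d-1}N_k^T+\delta_{d1}BB^T=0 .
$$

By induction, every positive semidefinite solution of (1.2) dominates the partial sums of $\sum P_d$. Hence $\Sigma$ has a Gramian exactly when $g\in L^2(\mathbb T)$, and then $P=\int_{\mathbb T}gg^T$.

We do not require $H$ to be symmetric, as [4] does. Symmetrizing $H$ multiplies $\sum_{i+j=d}P_i\otimes P_j$ by an orthogonal projector that commutes with it. By induction no $P_d$ increases, so our results hold under either convention.

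Next we pass to Volterra kernels. Let $\mathbb S_d$ be the set of configurations

$$
S=\{(s_1,k_1),\dots,(s_d,k_d)\},\qquad 0<s_1<\dots<s_d,\quad k_i\in\{1,\dots,m\},
$$

and put $\mathbb S=\bigsqcup_{d\geq1}\mathbb S_d$. The *gaps* of $S$ are $t_i=s_i-s_{i-1}$, where $s_0=0$. The *age* of a vertex is the sum of the lengths on its path to the root, both ends included. The ages and labels of the input vertices define $S(\theta)\in\mathbb S_d$ for almost every $\theta\in\mathbb T_d$.

Passing from lengths to ages preserves measure. Let $Jf(S)$ be the integral of $f$ over all timed trees with $S(\theta)=S$. That is, we sum over trees and over label-preserving assignments of the points of $S$ to the input vertices, and integrate over the ages of the binary vertices. A tree without binary vertices is a *chain*. Its lengths are the gaps of $S(\theta)$. Thus a function $\psi$ on $\mathbb S_d$ defines a function $\iota\psi$ on $\mathbb T_d$, supported on chains, with $J\iota\psi=\psi$.

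Let $\varphi(s)=u(t-s)$ be the *history* of the input at time $t$, extended by zero for $s>t$. Write $\varphi^S=\prod_i\varphi_{k_i}(s_i)$. By variation of constants, the term of degree $d$ in the expansion of $x(t)$ in powers of the input is

$$
x_d(t)=\int_{\mathbb T_d}g(\theta)\varphi^{S(\theta)}d\theta=\int_{\mathbb S_d}h(S)\varphi^S\,dS,\qquad h=Jg. \tag{2.2}
$$

By polarization, the *Volterra kernel* $h_d=h|_{\mathbb S_d}$ is determined by the polynomial $\varphi\mapsto x_d(t)$. Hence equivalent systems have the same $Ch$.

Carleman bilinearization [12, Chapter 3] gives

$$
h(S)=\mathcal Ce^{\mathcal At_1}\mathcal N_{k_1}e^{\mathcal At_2}\cdots\mathcal N_{k_{d-1}}e^{\mathcal At_d}\mathcal Be_{k_d}. \tag{2.3}
$$

Here $(\mathcal A,\mathcal N_k,\mathcal B)$ describes the evolution of $(x,x^{\otimes2},\dots,x^{\otimes d})$ with higher powers dropped, and $\mathcal C$ extracts $x$. The matrix $\mathcal A$ is block triangular with Kronecker sums of $A$ on its diagonal. It is therefore Hurwitz whenever $A$ is.

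The central object of this paper is the volume of the set of trees above a configuration:

$$
w=J1,\qquad w(\emptyset)=1 .
$$

It does not depend on the labels. It is the Volterra kernel of (1.3), viewed as a QB system with input $|u|^2$. For this scalar system, (2.3) becomes

$$
w(S)=\Big[Ye^{t_dX}\cdots Ye^{t_1X}z\Big]_{z=0},\qquad X=z^2\partial_z,\quad Y=(1+z)\partial_z, \tag{2.4}
$$

with the operators acting on formal power series. So $w\ge1$ is a polynomial on each $\mathbb S_d$. For $d=1,2,3$ it equals

$$
1,\qquad 1+2s_1,\qquad 1+4s_1+2s_2+2s_1^2+4s_1s_2 .
$$

**Lemma 2.1.** *The weight has the following properties.*

*(a) If $S,S'\in\mathbb S_d$, $\lambda\ge1$ and $s_i\le\lambda s_i'$ for all $i$, then $w(S)\le\lambda^dw(S')$.*

*(b) If $S$ and $S'$ have no age in common, then $w(S\cup S')\ge w(S)w(S')$.*

*(c) For $R\ge1$, let $\omega_R(s)=\min(\sqrt s,1)$ if $s<R$, and $\omega_R(s)=R$ otherwise. There is an absolute constant $c_0>0$ such that*

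$$
w(S)\ge R^{-1}c_0^d\,d!\prod_{i=1}^d\omega_R(s_i),\qquad S\in\mathbb S_d .
$$

*Proof.* See Appendix A. ∎

## 3. Intrinsic $\mathcal H_2$-Norm for QB Systems and Optimal Liftings

We first define the intrinsic norm and show that it is a lower bound for the $\mathcal H_2$-norm. We then show that liftings approach this bound, and we relate its finiteness to the dynamics.

### 3.1. Intrinsic norm of QB systems

**Definition 3.1.** For a function $\psi$ on $\mathbb S$, let $\|\psi\|_*^2=\int|\psi|^2/w$. The *intrinsic $\mathcal H_2$-norm* and the *intrinsic Gramian* of a stable QB system are

$$
\|\Sigma\|_*=\|Ch\|_*,\qquad P_*=\int_{\mathbb S}\frac{h(S)h(S)^T}{w(S)}\,dS .
$$

We say that $P_*$ *exists* if $\|h\|_*<\infty$.

**Lemma 3.2.**

*(a) For $f\in L^2(\mathbb T)$ we have $\|Jf\|_*\le\|f\|$. Equality holds if and only if $f(\theta)=(Jf/w)(S(\theta))$ almost everywhere.*

*(b) Suppose that $P_*$ exists. If $z$ exists on $[0,t]$ for a real or complex input $u$, then so does $x$, and*

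$$
|y(t)|^2\le\|\Sigma\|_*^2\,z(t). \tag{3.1}
$$

*Proof.* The Cauchy–Schwarz inequality gives $|Jf|^2\le w\,J(|f|^2)$, with equality exactly when $f$ is constant on the trees above $S$. Dividing by $w$ and integrating proves (a).

For (b), the terms $z_d(t)=\int_{\mathbb S_d}w|\varphi^S|^2$ of the expansion of $z$ are nonnegative and nondecreasing in $t$. By induction their partial sums are at most $z$. If their sum is finite, it solves (1.3) by monotone convergence. Thus $z$ exists on $[0,t]$ if and only if

$$
Z(\varphi):=\int_{\mathbb S}w(S)|\varphi^S|^2dS<\infty, \tag{3.2}
$$

and then $z(t)=Z(\varphi)$. By (2.2), $\sup_{[0,t]}|x_d|\le\|h_d\|_*z_d(t)^{1/2}$, which is summable. So $\sum x_d$ converges absolutely and uniformly, and it solves (1.1). Another application of Cauchy–Schwarz gives (3.1). ∎

The proof of (b) follows the idea of [11, Theorem 2.13], with the intrinsic norm in place of the larger $\mathcal H_2$-norm.

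By (a), the best tree kernel for a given Volterra kernel is obtained by spreading it evenly over all trees. This kernel need not belong to a finite-dimensional system. The next lemma shows that, in each degree, it can be approximated by such systems with no change in the Volterra kernel.

A *stable impulse response* is a function $t\mapsto a^Te^{Ft}b$ with $F$ Hurwitz. Let $\mathcal E_d\subset L^2(\mathbb T_d)$ be the span of the functions that are supported on one tree and are products of stable impulse responses, one in each length.

Every $f\in\mathcal E_d$ is the output tree kernel of a stable QB system. For a single product, place the corresponding linear filter at each vertex. Drive it by $u_k$, by $u_k$ times the output of its child, or by the product of the outputs of its two children. For sums and vector outputs, use parallel connections. We call such systems *cascades*. Their states exist for all time, and they have Gramians.

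**Lemma 3.3.** *Let $\psi$ be a function on $\mathbb S_d$ with $\iota\psi\in\mathcal E_d$. Then*

$$
\inf\{\|f\|:\ f\in\mathcal E_d,\ Jf=\psi\}=\|\psi\|_* .
$$

*The hypothesis holds for every component of the kernel $h_d$ of a stable QB system.*

*Proof.* The last assertion follows from (2.3). Applied to cascades, it shows that $\iota Jf\in\mathcal E_d$ whenever $f\in\mathcal E_d$. Hence $f-\iota Jf\in\mathcal E_d\cap\ker J$.

We claim that $\mathcal E_d\cap\ker J$ is dense in the closed subspace $\ker J$ of $L^2(\mathbb T_d)$. Let $\chi\in\ker J$ be orthogonal to it, and let $\chi_0\in L^2(\mathbb S_d)$ be the restriction of $\chi$ to chains. On any one tree, take $f=\prod_ae^{-\mu_at_a}$, where $t_a$ is the length of the vertex $a$ and $\mu_a>0$. Then

$$
\int\chi f=\int\chi\,\iota Jf=\int\chi_0\,Jf=\int\chi_0(S(\theta))f(\theta)\,d\theta .
$$

The last integral converges absolutely, because $f\ge0$ and $\chi_0,Jf\in L^2(\mathbb S_d)$. Uniqueness of the Laplace transform gives $\chi(\theta)=\chi_0(S(\theta))$ almost everywhere. Hence $0=J\chi=w\chi_0$, so $\chi=0$. This proves the claim.

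Now let $f_*(\theta)=(\psi/w)(S(\theta))$. Then $Jf_*=\psi$ and $\|f_*\|=\|\psi\|_*$. Approximate $\iota\psi-f_*\in\ker J$ by $f_0\in\mathcal E_d\cap\ker J$, and take $f=\iota\psi-f_0$. Together with Lemma 3.2(a), this proves the formula. ∎

### 3.2. The infimum over all liftings

Lemma 3.3 treats finitely many degrees. If $\Sigma$ has no Gramian, infinitely many degrees must be changed with finitely many states. Our first main result says that this is possible whenever the lower bound allows it.

**Theorem 3.4.** *A stable QB system has a lifting with a Gramian if and only if $P_*$ exists. In that case every such lifting satisfies $P_*\preceq E\widetilde PE^T$, and for every $\varepsilon>0$ there is one with*

$$
E\widetilde PE^T\preceq P_*+\varepsilon I .
$$

*Proof.* For any lifting, $J(E\widetilde g)=h$. Applying Lemma 3.2(a) to $a^TE\widetilde g$ for $a\in\mathbb R^n$ gives necessity and the lower bound. The liftings are constructed in Appendix B. ∎

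**Corollary 3.5.** *Let $\Sigma$ be stable, and let $\widetilde\Sigma$ range over all equivalent stable QB systems. If $P_*$ exists or $\|\Sigma\|_{\mathcal H_2}<\infty$, then*

$$
\inf\|\widetilde\Sigma\|_{\mathcal H_2}=\|\Sigma\|_* . \tag{3.3}
$$

*Without either assumption,*

$$
\inf\|\widetilde\Sigma\|^2_{\mathcal H_2^{(\mathcal T)}}=\int_{\mathbb S_1}|Ch|^2+\int_{\mathbb S_2}\frac{|Ch|^2}{1+2s_1}. \tag{3.4}
$$

*Proof.* The lower bounds follow from Lemma 3.2(a). If $P_*$ exists, Theorem 3.4 gives (3.3).

For the other statements, fix $K$. For each $d\le K$, use Lemma 3.3 componentwise to choose $f_d$ with $Jf_d=Ch_d$ and nearly minimal norm. The components of $f_d-Cg|_{\mathbb T_d}$ lie in $\mathcal E_d\cap\ker J$, so the cascade with this kernel has zero output. Connect these cascades in parallel with $\Sigma$. The resulting system is equivalent to $\Sigma$. Its output tree kernel is $f_d$ in degrees $d\le K$ and $Cg$ in higher degrees. Taking $K=2$ gives (3.4). If $Cg\in L^2$, letting $K\to\infty$ gives (3.3). ∎

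### 3.3. Existence of Gramians after lifting

For $\gamma>0$, let $\Sigma_\gamma$ have the matrices $(A,H,\gamma N_k,\gamma B,C)$. Up to a scaling of the state and output, this is the rescaling used in [4]. Define

$$
\Gamma(\Sigma)=\sup\{\gamma:\ \Sigma_\gamma\text{ has a Gramian}\}.
$$

Call a QB system *Riccati bounded* if there is a constant $M$ with the following property. For every complex input $u$ and every $t$ such that $z$ exists on $[0,t]$, the state exists on $[0,t]$ and $|x(t)|\le M$. This property refers only to trajectories.

**Theorem 3.6.** *For every stable QB system,*

$$
\sup_{\text{liftings }\widetilde\Sigma}\Gamma(\widetilde\Sigma)
=\frac1{\limsup_{d\to\infty}\|h_d\|_*^{1/d}}
=\sup\{\gamma:\ \Sigma_\gamma\text{ is Riccati bounded}\},
$$

*where the value $\infty$ is allowed.*

*Proof.* The kernels of $\Sigma_\gamma$ are $\gamma^dh_d$, and the liftings of $\Sigma_\gamma$ are the rescaled liftings of $\Sigma$. So the first equality follows from Theorem 3.4. The second is proved in Appendix C. ∎

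Lemma 3.2 derives a bound on trajectories from a Gramian. Theorem 3.6 is a converse: a bound on trajectories yields a Gramian, after a lifting and an arbitrarily small loss in the input scaling.

**Corollary 3.7.** *Every bilinear system with a Hurwitz matrix $A$ has a QB lifting with a Gramian, whatever the matrices $N_k$ and $B$ are.*

*Proof.* For $H=0$ we have $|h(S)|\le c^d\prod_ie^{-\alpha t_i}$ on $\mathbb S_d$, for some $\alpha>0$. Since $s_i\ge t_i$, Lemma 2.1(c) with $R=1$ gives

$$
\|h_d\|_*^2\le\frac1{d!}\left(c\int_0^\infty\frac{e^{-2\alpha t}}{\min(\sqrt t,1)}\,dt\right)^d. \tag{3.5}
$$

Thus $P_*$ exists, and Theorem 3.4 applies. ∎

The quadratic terms are essential here. If both $\Sigma$ and its lifting are bilinear, their tree kernels are supported on chains, so $E\widetilde g=g$. Such a lifting has a Gramian only if $\Sigma$ has one.

### 3.4. Computational issues

The right-hand side of (3.4) can be evaluated without constructing a lifting. Let

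$$
\mathcal A=\begin{bmatrix}A&H\\0&A\otimes I+I\otimes A\end{bmatrix},\qquad
\mathcal M_k=\begin{bmatrix}N_k\\Be_k\otimes I+I\otimes Be_k\end{bmatrix}.
$$

On $\mathbb S_2$, formula (2.3) reads $h(S)=[I\ \ 0]\,e^{\mathcal At_1}\mathcal M_{k_1}e^{At_2}Be_{k_2}$. Since $(1+2t)^{-1}=\int_0^\infty e^{-\mu}e^{-2\mu t}d\mu$, the value of (3.4) is

$$
\operatorname{tr}(CP_1C^T)+\int_0^\infty e^{-\mu}\operatorname{tr}\big(C\mathcal X_{11}(\mu)C^T\big)\,d\mu .
$$

Here $\mathcal X_{11}(\mu)$ is the leading $n\times n$ block of the solution of

$$
(\mathcal A-\mu I)\mathcal X+\mathcal X(\mathcal A-\mu I)^T+\sum_k\mathcal M_kP_1\mathcal M_k^T=0 .
$$

This equation has order $n+n^2$, so large-scale use would require exploiting its Kronecker structure.

## 4. Examples

### 4.1. The square of a linear state

Let $\dot x_1=-x_1+u$ and $y=x_1^2$. Introduce $x_2=x_1^2$, with a stabilization parameter $\alpha>0$ as in [9]:

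$$
\dot x_2=-\alpha x_2+(\alpha-2)x_1^2+2x_1u,\qquad y=x_2 .
$$

These systems are all equivalent, but

$$
\|\Sigma\|_{\mathcal H_2}^2=\|\Sigma\|^2_{\mathcal H_2^{(\mathcal T)}}=\frac{(\alpha-2)^2+8}{8\alpha}.
$$

This is unbounded in $\alpha$, and its minimum is $(\sqrt3-1)/2\approx0.3660$. The error system between $\alpha=1$ and $\alpha=2$ has zero output and squared $\mathcal H_2$-norm $7/24$. Its intrinsic norm is zero.

The only nonzero output kernel is $Ch_2=2e^{-s_1-s_2}$. By Corollary 3.5, the infimum of the squared norm over all equivalent systems is

$$
\int_0^\infty\frac{e^{-2t}}{1+t}\,dt\approx0.3613 .
$$

It is not attained. By Lemma 3.2(a), a minimizer would have the output kernel $2e^{-2t_1-t_2}/(1+2t_1)$ on the chain of degree two. Tree kernels of finite-dimensional systems are entire functions of the lengths, and this function is not.

### 4.2. A scalar bilinear system

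For $\dot x=-x+\nu xu+u$, the Gramian is $P=1/(2-\nu^2)$, and it exists only when $\nu^2<2$. By (3.5), the intrinsic Gramian

$$
P_*=\sum_{d\ge1}\nu^{2d-2}\int_{\mathbb S_d}\frac{e^{-2s_d}}{w(S)}\,dS
$$

is an entire function of $\nu$. For every real $\nu$, some QB lifting reproduces $x$ for all inputs and all times and has a Gramian.

## 5. Conclusions

We have identified the part of the $\mathcal H_2$-norm of a stable QB system that belongs to its Volterra series. The intrinsic Gramian exists exactly when some lifting has a Gramian, and it is then the infimum of the lifted Gramians on the original state. The critical input scaling is determined by trajectories alone. Applied to an error system, the intrinsic norm gives an MOR objective that does not depend on how either model is written.

Several questions remain open. We have no useful bound on the dimension of a nearly optimal lifting, and we have not treated the observability Gramian. We have not proved (3.3) when $\|\Sigma\|_*$ is finite but $\|h\|_*$ and $\|\Sigma\|_{\mathcal H_2}$ are both infinite. It would also be useful to have an iteration like TQB-IRKA for the objective (3.4).

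## References

1. W. Arveson, *Subalgebras of $C^*$-algebras III: Multivariable operator theory*, Acta Math., 181 (1998).
2. P. Benner and T. Breiten, *Two-sided projection methods for nonlinear model order reduction*, SIAM J. Sci. Comput., 37 (2015).
3. P. Benner and P. Goyal, *Balanced truncation model order reduction for quadratic-bilinear control systems*, arXiv:1705.00160.
4. P. Benner, P. Goyal, and S. Gugercin, *$\mathcal H_2$-quasi-optimal model order reduction for quadratic-bilinear control systems*, SIAM J. Matrix Anal. Appl., 39 (2018); arXiv:1610.03279.
5. M. Condon and R. Ivanov, *Nonlinear systems – algebraic Gramians and model reduction*, COMPEL, 24 (2005).
6. R. J. P. de Figueiredo and T. A. W. Dwyer, *A best approximation framework and implementation for simulation of large-scale nonlinear systems*, IEEE Trans. Circuits Syst., 27 (1980).
7. H. Faßbender, S. Gugercin, and T. Peters, *Bilinear systems with quadratic outputs: $\mathcal H_2$ analysis, optimality conditions for model reduction, and algorithmic solutions*, arXiv:2607.19507.
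8. C. Gu, *QLMOR: A projection-based nonlinear model order reduction approach using quadratic-linear representation of nonlinear systems*, IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst., 30 (2011).
9. B. Kramer and K. Willcox, *Balanced truncation model reduction for lifted nonlinear systems*, arXiv:1907.12084.
10. M. Redmann, *Bilinear systems – A new link to $\mathcal H_2$-norms, relations to stochastic systems and further properties*, arXiv:1910.14427.
11. M. Redmann, *Tree-based solution representations for quadratic bilinear systems and their consequences in model order reduction*, arXiv:2607.07841.
12. W. J. Rugh, *Nonlinear System Theory: The Volterra/Wiener Approach*, Johns Hopkins University Press, 1981.
13. B. Yu, N. Dong, and Q. Tang, *Existence of the solution to the quadratic bilinear equation arising from a class of quadratic dynamical systems*, arXiv:2107.03847.
14. L. Zhang and J. Lam, *On $H_2$ model reduction of bilinear systems*, Automatica, 38 (2002).

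## Appendix A. Proof of Lemma 2.1

**Part (a).** For $i<d$, differentiating (2.4) with respect to $s_i$ replaces one factor $Y$ by $YX-XY=(2z+z^2)\partial_z$. For $i=d$, it replaces the leftmost $Y$ by $YX$. All these operators preserve nonnegativity of coefficients, so $w$ is nondecreasing in each age.

Moreover, $w(S')$ is a sum of volumes of polytopes of dimension less than $d$, which are dilated when $S'$ is dilated. Hence $w(S)\le w(\lambda S')\le\lambda^dw(S')$.

**Part (b).** Let $w_t(S)$ be the weight of $S$ after $t$ has been subtracted from all ages. The root of a tree above $S$ is either the youngest point of $S$ or a binary vertex of smaller age. Therefore, for $0\le t\le s_1$,

$$
-\frac d{dt}w_t(S)=\sum_{S=S_1\sqcup S_2}w_t(S_1)w_t(S_2),\qquad w_{s_1}(S)=w_{s_1}\big(S\setminus\{(s_1,k_1)\}\big).
$$

The sum runs over ordered splittings into nonempty sets.

We use induction on the total number of points, and we may assume that $S$ and $S'$ are nonempty. When $t$ is the smallest age in $S\cup S'$, the second identity and the induction hypothesis give $w_t(S\cup S')\ge w_t(S)w_t(S')$. For smaller $t$, the induction hypothesis gives

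$$
-\frac d{dt}\big(w_t(S)w_t(S')\big)\le\sum_{S=S_1\sqcup S_2}w_t(S_1)w_t(S_2\cup S')+\sum_{S'=S_1'\sqcup S_2'}w_t(S_1')w_t(S\cup S_2').
$$

The terms on the right belong to distinct ordered splittings of $S\cup S'$. Their sum is therefore at most $-\frac d{dt}w_t(S\cup S')$. Integrating down to $t=0$ proves (b).

**Part (c).** Extend $w$ continuously to coinciding ages, and let $W_j(s)$ be its value at $j$ points of age $s$. By (2.4),

$$
W_j(s)=\frac{d^j}{d\epsilon^j}\bigg|_{\epsilon=0}\frac{e^\epsilon-1}{1-s(e^\epsilon-1)}=\sum_{k\ge1}\frac{k^js^{k-1}}{(1+s)^{k+1}} .
$$

The first expression gives $W_j(s)\ge j!\,s^{j-1}$. For $s\le1$, the term $k=\lceil j/4\rceil$ of the second gives $W_j(s)\ge j!\,(s^{1/4}/16)^j$.

Split $(0,\infty)$ into $I_{-1}=[R,\infty)$, $I_0=[1,R)$, and $I_l=[2^{-l},2^{1-l})$ for $l\ge1$. Let $d_l$ points of $S$ lie in $I_l$. By (b) and monotonicity,

$$
w(S)\ge R^{d_{-1}-1}\prod_{l\ge-1}d_l!\ \prod_{l\ge1}\big(2^{-l/4}/16\big)^{d_l}.
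$$

Let $(p_l)_{l\ge-1}$ be the probability vector proportional to $2^{-l/4}$. The multinomial theorem gives $\prod d_l!\ge d!\prod p_l^{d_l}$. A point of age $s\in I_l$, $l\ge1$, thus contributes a factor of at least $c\,2^{-l/2}\geq c\sqrt{s/2}$. Points in $I_0$ and $I_{-1}$ contribute at least $c$ and $cR$. This proves (c). ∎

## Appendix B. Proof of Theorem 3.4

Assume that $P_*$ exists, and let $0<\varepsilon\le1$. We realize the first $K$ degrees by nearly optimal cascades. The remainder solves a feedback equation, which we rewrite so that its loop has small gain in the tree norm. All auxiliary states start at zero. The constants $c$ are independent of the parameters $K,L,\lambda$ introduced below.

### Signals and their kernels

A *signal* $p$ is a vector of linear combinations of the states of the system under construction. Its tree kernel $\mathbf p$ is formed by the same combinations of the components of $\widetilde g$. Write $\theta=(t,\theta^\circ)$, where $t$ is the length of the root and $\theta^\circ$ contains the remaining data. Set

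$$
\|p\|=\|\mathbf p\|_{L^2(\mathbb T)},\qquad
\|p\|_\circ=\max\Big\{\|p\|,\ \int_0^\infty\|\mathbf p(t,\cdot)\|\,dt\Big\}.
$$

By (2.1), kernels satisfy the linear part of the state equations as functions of $t$. The input, bilinear and quadratic terms prescribe their values at $t=0$. In particular, if the linear part of the equation for $p$ is just $Ap$, then

$$
\mathbf p(t,\cdot)=e^{At}\mathbf p(0,\cdot),\qquad\|p\|_\circ\le c\|\mathbf p(0,\cdot)\|. \tag{B.1}
$$

### The leading degrees

Let $\kappa_d=\|h_d\|_*^2+\varepsilon2^{-d}$. By Lemma 3.3, choose for each $d$ a cascade whose output $v_d$ equals $x_d$, has its kernel supported on $\mathbb T_d$, and satisfies $\|v_d\|^2\le\kappa_d$. Keep the first $K$ cascades and add

$$
\begin{aligned}
\dot v&=Av+Bu+\sum_{d<K}\sum_kN_kv_du_k+\sum_{i+j\le K}H(v_i\otimes v_j),\\
\dot e&=Ae+\sum_kN_kv_Ku_k+\sum_{i,j\le K<i+j}H(v_i\otimes v_j).
\end{aligned}
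$$

Along trajectories, $v=x_1+\dots+x_K$. The forcing terms contribute to disjoint sets of trees, and $\sum\kappa_d\le\operatorname{tr}P_*+1$. Hence (B.1) gives

$$
\|v\|_\circ\le c,\qquad \|e\|^2\le c\Big(\kappa_K+\sum_{i+j>K}\kappa_i\kappa_j\Big)\longrightarrow0\quad(K\to\infty). \tag{B.2}
$$

For a signal $p$, let $Tp$ denote the solution $\xi$ of

$$
\dot\xi=A\xi+H(v\otimes p+p\otimes v)+\sum_kN_kpu_k .
$$

By (B.1) and (B.2), $\|Tp\|_\circ\le c\|p\|$. Subtracting the equation for $v$ from (1.1) shows that $x=v+r$ if and only if

$$
r=Tr+e+q,\qquad\text{where }\dot q=Aq+H(r\otimes r). \tag{B.3}
$$

### A realization of $T^{L+1}$ with small gain

The gain of $T$ may be large. Let $F_\lambda$ be the linear filter with transfer function $\lambda/(s+\lambda)$, and split

$$
T^{L+1}=T^L(I-F_\lambda)T+T^LF_\lambda T .
$$

We realize the first term as written. The kernel of $Tp$ has the form $e^{At}\mathbf a$ with $\|\mathbf a\|\le c\|p\|$. The kernel of $(I-F_\lambda)Tp$ therefore has the Laplace transform $(s+\lambda)^{-1}s(sI-A)^{-1}\mathbf a$. Since $s(sI-A)^{-1}$ is bounded on the imaginary axis, Plancherel's theorem yields

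$$
\|T^L(I-F_\lambda)Tp\|\le c^{L+1}\lambda^{-1/2}\|p\|. \tag{B.4}
$$

For the second term, regard $(u,v,p)\mapsto T^LF_\lambda p$ as a homogeneous Volterra operator of degree $L+1$ with $m+2n$ independent inputs. Its kernel $h^\sharp$ vanishes unless the oldest point, and only that point, is labeled by a component of $p$. If this component is $p_i$, then

$$
h^\sharp=e^{At_1}M_{j_1}\cdots e^{At_L}M_{j_L}\,\lambda e^{-\lambda t_{L+1}}e_i ,
$$

where $M_k=N_k$ for $k\le m$ and $M_{m+l}=H(e_l\otimes I+I\otimes e_l)$. By Lemma 2.1(b), removing the oldest point does not increase $w$. Integrating over $t_{L+1}$ and estimating as in (3.5), we obtain

$$
\|h^\sharp\|_*^2\le\lambda c^L/L!.
$$

Lemma 3.3 provides a cascade for this operator whose tree kernel $f$ satisfies $\|f\|^2\le2\lambda c^L/L!$. We may discard all trees that do not have exactly one $p$-label, since this leaves $Jf$ unchanged. The cascade does not depend on $K$.

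Now drive this cascade by $u$ and by the *signals* $v$ and $p$, and call its output $\mathcal Kp$. The connection is again QB. Consider the contribution of one labeled tree $\tau$ to the kernel of $\mathcal Kp$. Two things change at vertices labeled by a component of a signal.

- At a vertex with one child, the bilinear term becomes quadratic. The vertex acquires an additional subtree, and $f|_\tau$ is multiplied by the kernel of that component on the new subtree. This multiplies the $L^2$-norm by the norm of the component.
- At a leaf, the input term becomes a linear coupling. The leaf is replaced by a subtree, and $f|_\tau$ is convolved, in the length of that leaf, with the kernel of the component. By Minkowski's inequality, this multiplies the norm by at most the $\|\cdot\|_\circ$-norm of the component.

These descriptions hold for each product in $f|_\tau$, and hence for $f|_\tau$ by linearity. For fixed $\tau$, the resulting tree determines the inserted subtrees uniquely. So the contribution of $\tau$ has norm at most $c^L\|f|_\tau\|\,\|p\|_\circ$. Summing over the at most $(9(m+2n))^{L+1}$ trees gives

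$$
\|\mathcal KTp\|\le c^{L+1}(\lambda/L!)^{1/2}\|p\|. \tag{B.5}
$$

Set $\lambda=\sqrt{L!}$. The gains in (B.4) and (B.5) then add up to at most $2c^{L+1}(L!)^{-1/4}$. Fix $L\geq1$, independently of $K$, so that this is at most $1/2$.

### The lifted system

The state of $\widetilde\Sigma$ consists of:

- the first $K$ cascades and the vectors $v,e,q$;
- the vectors $\rho_k=T\rho_{k-1}$ for $1\le k\le L$;
- the states that realize $T^L(I-F_\lambda)\rho_1$ and $\mathcal K\rho_1$.

The equations are closed by the two signals

$$
\rho_0=T^L(I-F_\lambda)\rho_1+\mathcal K\rho_1+e+q,\qquad r=\rho_0+\dots+\rho_L .
$$

Both are linear in the state, so $\widetilde\Sigma$ is a QB system. The only linear couplings between different blocks lead from $v$ and $\rho_1$ into $F_\lambda$ and $\mathcal K$. Hence $\widetilde A$ is block triangular with Hurwitz diagonal blocks.

Along trajectories, $\rho_0=T\rho_L+e+q$. Thus $r-Tr=\rho_0-T\rho_L=e+q$, which is (B.3). It follows that

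$$
x=v_1+\dots+v_K+r=:E\widetilde x
$$

as long as $\widetilde x$ exists.

Conversely, suppose that $x$ is bounded on a finite interval on which $\widetilde x$ exists. Then $v$, $e$, $r=x-v$ and $q$ are bounded there. Since $\rho_0=r-\rho_1-\dots-\rho_L$, the vectors $\rho_1,\dots,\rho_L$ solve a linear system with integrable coefficients and forcing, so they are bounded. The remaining blocks contain no feedback and are bounded as well. The maximal intervals therefore coincide, and $\widetilde\Sigma$ is a lifting.

### Existence and size of its Gramian

Let $\nu_d$ be the norm of the kernel of $\rho_0$ on trees of degree at most $d$. It is finite by stability, and $\nu_0=0$. The operator $T$ and the quadratic map $r\mapsto q$ raise the degree, and no block lowers it. We may therefore apply (B.1), (B.4) and (B.5) to the kernel of $\rho_0$ truncated at degree $d-1$. This gives

$$
\nu_d\le\tfrac12\nu_{d-1}+\|e\|+C_L\nu_{d-1}^2,
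$$

with $C_L$ independent of $K$. By (B.2), $16C_L\|e\|\le1$ for large $K$. Induction then gives $\nu_d\le4\|e\|$ for all $d$.

Thus $\rho_0$ has a square integrable kernel. The estimates above, with other constants, show the same for every state. So $\widetilde\Sigma$ has a Gramian. Moreover, $\|r\|\to0$ as $K\to\infty$, and

$$
\operatorname{tr}(E\widetilde PE^T)^{1/2}\le(\operatorname{tr}P_*+\varepsilon)^{1/2}+\|r\| .
$$

For large $K$, the positive semidefinite matrix $E\widetilde PE^T-P_*$ has trace at most $2\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## Appendix C. Proof of Theorem 3.6

It suffices to prove the following two statements and apply them to $\Sigma_\gamma$.

1. If $P_*$ exists, then $\Sigma$ is Riccati bounded.
2. If $\Sigma$ is Riccati bounded, then $\limsup_d\|h_d\|_*^{1/d}\le1$.

Let $\mathcal U$ be the set of complex $L^2$ histories $\varphi$ with bounded support and $Z(\varphi)<\infty$; see (3.2). Write $x^\varphi(s)$ and $z^\varphi(s)$ for the states $s$ time units before the final time.

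For $\varphi\in\mathcal U$, equation (1.3) gives $z^\varphi(s)\le1/s$ and $\int_s^\infty|\varphi|^2\le\log(1+z^\varphi(s))$. By Fubini's theorem,

$$
\int_0^\infty\sqrt s\,|\varphi(s)|^2ds\le\int_0^\infty\frac{\log(1+1/s)}{2\sqrt s}\,ds=\pi .
$$

Together with Cauchy–Schwarz, these bounds yield

$$
\int_s^\infty|\varphi|^2\le\frac1s,\qquad\int_s^{s'}|\varphi|\le3(s'-s)^{1/4}. \tag{C.1}
$$

If $P_*$ exists, Lemma 3.2(b) with $C=I$ gives $|x^\varphi(s)|\le cs^{-1/2}$. Thus $|x^\varphi|$ and $|\varphi|$ have uniformly bounded integrals over $(0,1)$. Gronwall's inequality, applied to $|\dot x|\le c(1+|x|+|u|)(1+|x|)$ on the last unit of time, proves statement 1.

For statement 2, assume that $\Sigma$ is Riccati bounded. We split the input into a step function and a remainder. The dependence on the step function is controlled by Cauchy estimates, and the dependence on the remainder is weak. Below, constants $c$ depend only on $\Sigma$ and its bound $M$. Constants $C'$ may also depend on the parameters and the partition, but not on the degree.

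### Linearization along admissible inputs

For $\varphi\in\mathcal U$, let $\ell(s)=\sup_{\sigma\ge s}|x^\varphi(\sigma)|$. Variation of constants and (C.1) give

$$
\ell(s)\le c\big(\ell(s)^2+(1+\ell(s))s^{-1/2}\big).
$$

The function $\ell$ is continuous and vanishes for large $s$. A continuity argument therefore gives $\ell(s)\le cs^{-1/2}$ beyond an age that does not depend on $\varphi$. Since also $\ell\le M$, we get $|x^\varphi(s)|\le c(1+s)^{-1/2}$.

Let $\Phi(s,\sigma)$ be the transition matrix, from age $\sigma$ to age $s\le\sigma$, of the linearization

$$
A+H(x^\varphi\otimes I+I\otimes x^\varphi)+\sum_kN_k\varphi_k .
$$

The norm of the perturbation of $A$ has integral at most $c(\sigma-s)^{1/2}+c(\sigma-s)^{1/4}$ over $[s,\sigma]$. By Gronwall's inequality, $|\Phi(s,\sigma)|\le ce^{-\alpha(\sigma-s)}$ for some $\alpha>0$, uniformly on $\mathcal U$. The same bound holds for

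$$
\Psi(s,\sigma)=\Phi(s,\sigma)\big(B+[N_1x^\varphi(\sigma),\dots,N_mx^\varphi(\sigma)]\big).
$$

Also $|\partial_\sigma\Psi|\le c(1+|\varphi(\sigma)|)$. By (C.1), $\Psi(s,\cdot)$ varies by at most $c\eta^{1/4}$ on any subinterval of $[s,\infty)$ of length $\eta\le1$.

### Expansion around step functions

Fix $\lambda\in(1,2]$ and $\varrho\ge1$. For $0<\delta<1<R$, partition $[\delta,R)$ into finitely many intervals of length at most $\eta\le1$ whose endpoints have ratio at most $\lambda$. Let $U$ be the space of step functions for this partition that vanish outside $[\delta,R)$. Let $\Pi$ be the orthogonal projection of $L^2$ onto $U$.

We identify a homogeneous polynomial $G$ of degree $k$ in the history with its kernel, and set

$$
\|G\|_\omega^2=\frac1{k!}\int_{\mathbb S_k}\frac{|G(S)|^2}{\prod_i\omega_R(s_i)}\,dS .
$$

This is the Hilbert–Schmidt norm of the associated symmetric form on $L^2(\omega_R\,ds)$, that is, the Drury–Arveson norm [1]. It is submultiplicative, because symmetrization is an orthogonal projection.

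The weight $\omega_R$ varies by a factor of at most $\sqrt2$ on each interval of the partition. So $I-\Pi$ has norm at most $2$ on $L^2(\omega_R\,ds)$, and composition with $I-\Pi$ multiplies $\|G\|_\omega$ by at most $2^k$. Finally, Lemma 2.1(c) gives

$$
\|G\|_*\le R^{1/2}c_0^{-k/2}\|G\|_\omega . \tag{C.2}
$$

Let $\bar\varphi\in\mathcal U\cap U$, and form $\Phi$ and $\Psi$ along $\bar\varphi$. The coefficient $X_k(s;\psi)$ of $\zeta^k$ in $x^{\bar\varphi+\zeta\psi}(s)$ satisfies

$$
\begin{aligned}
X_1(s)&=\int_s^\infty\Psi(s,\sigma)\psi(\sigma)\,d\sigma,\\
X_k(s)&=\int_s^\infty\Phi(s,\sigma)\Big(\sum_{\substack{i+j=k\\ i,j\ge1}}H(X_i\otimes X_j)+\sum_lN_lX_{k-1}\psi_l\Big)(\sigma)\,d\sigma,\qquad k\ge2 .
\end{aligned}
$$

On each interval of the partition contained in $[s,\infty)$, subtract from $\Psi(s,\cdot)$ its mean. Let $X_k'$ be defined by the same recursion with this modified first kernel. Then $X_k'=X_k$ on $\ker\Pi$, and $X_k'(s)$ still depends only on ages at least $s$.

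Let $a_k$ be the supremum of $\|X_k'(s)\|_\omega$ over $s$ and $\bar\varphi$. To bound $a_1$, consider separately $(0,\delta)$, the interval containing $s$, the later intervals, and $[R,\infty)$. This gives

$$
a_1^2\le c\big(\sqrt\delta+\sqrt\eta+R\sqrt\eta+R^{-1}\big).
$$

We can make this as small as we wish by choosing first $\delta$ and $R$, and then $\eta$. For $k\ge2$,

$$
a_k\le c_1\Big(\sum_{i+j=k}a_ia_j+k^{-1/2}a_{k-1}\Big), \tag{C.3}
$$

with $c_1\ge1$ independent of the partition. The quadratic terms are estimated by submultiplicativity. In the bilinear term, $\sigma$ is the youngest age of the configuration. Its squared norm is therefore at most

$$
\frac ck\,a_{k-1}^2\int_s^\infty\frac{e^{-2\alpha(\sigma-s)}}{\min(\sqrt\sigma,1)}\,d\sigma\le\frac ck\,a_{k-1}^2 .
$$

Choose $k_0$ with $c_1\varrho k_0^{-1/2}\le1/4$, and put $A_K=\sum_{k\le K}\varrho^ka_k$. By (C.3), we can fix the partition so that $A_{k_0}\le1/(8c_1)$. For $K\ge k_0$,

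$$
A_{K+1}\le A_{k_0}+c_1A_K^2+\tfrac14A_K .
$$

Induction gives $A_K\le2A_{k_0}\le1$, and so $a_k\le\varrho^{-k}$.

Define $G_k(\bar\varphi;\varphi)=X_k(0;(I-\Pi)\varphi)$ for $k\ge1$, and $G_0=x^{\bar\varphi}(0)$. We have shown that

$$
\|G_k(\bar\varphi;\cdot)\|_\omega\le c(2/\varrho)^k,\qquad\bar\varphi\in\mathcal U\cap U .
$$

### Cauchy estimates

Let $\xi\in\mathbb C^D$ be the coordinates on $U$ in the orthonormal basis $|I|^{-1/2}1_Ie_l$, where $I$ runs through the partition. Let $\mathcal O\subset\mathbb C^D$ correspond to $\mathcal U\cap U$. This set is bounded by (C.1) and open by continuous dependence in (1.3). With each point $\xi$, it contains the closed polydisc with radii $|\xi_j|$.

The map $\xi\mapsto G_k$ is bounded in $\|\cdot\|_\omega$ and is holomorphic after evaluation at any history. These evaluations separate points, so the map is holomorphic in norm. Put $m_\beta=\sup_{\mathcal O}|\xi^\beta|$. The coefficients of the expansion $G_k=\sum_\beta\xi^\beta G_{\beta,k}$ satisfy

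$$
\|G_{\beta,k}\|_\omega\le c(2/\varrho)^k/m_\beta . \tag{C.4}
$$

Let $\xi(\varphi)$ be the coordinates of $\Pi\varphi$. Expanding $x^{\zeta\Pi\varphi+\zeta'(I-\Pi)\varphi}(0)$ at the origin and setting $\zeta=\zeta'$ gives

$$
\int_{\mathbb S_d}h(S)\varphi^S\,dS=\sum_{|\beta|+k=d}\xi(\varphi)^\beta G_{\beta,k}(\varphi). \tag{C.5}
$$

### The intrinsic norm of a monomial

We claim that

$$
\|\xi^\beta\|_*\le C'\lambda^{|\beta|}m_\beta . \tag{C.6}
$$

This is trivial for $\beta=0$. For $\beta\ne0$ we use a multivariate form of Fekete's argument for supermultiplicative sequences.

On $U$ we have $Z=\sum_{\beta\ne0}Z_\beta|\xi^\beta|^2$. Let $\langle\cdot\rangle_\beta$ be the average over the configurations that have $\beta_j$ points with the interval and label of the $j$th basis vector. Direct integration gives $Z_\beta=\langle w\rangle_\beta/\beta!$ and $\|\xi^\beta\|_*^2=\beta!\langle1/w\rangle_\beta$. By Lemma 2.1(a),

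$$
\|\xi^\beta\|_*^2\le\lambda^{|\beta|}/Z_\beta . \tag{C.7}
$$

Histories in $U$ vanish on $(0,\delta)$, so (1.3) gives $\delta Z=\sum_{k\ge1}(\delta z^{\bar\varphi}(\delta))^k$. Here $z^{\bar\varphi}(\delta)$ is a power series in the $|\xi_j|^2$ with nonnegative coefficients and no constant term. Hence $b_\beta:=\delta Z_\beta>0$ is a sum of products, indexed by the finite sequences of nonzero multi-indices with sum $\beta$. Concatenation of sequences with prescribed sums is injective, so

$$
b_{\beta+\beta'}\ge b_\beta b_{\beta'}. \tag{C.8}
$$

Suppose that $q\in[0,\infty)^D$ satisfies $b_\beta q^\beta\le1$ for all $\beta\ne0$. Then $\sqrt{q/\lambda}$, taken componentwise, lies in $\mathcal O$, because $\sum_\beta\lambda^{-|\beta|}<\infty$. The constraints for the unit multi-indices define a compact set, and $\mathcal O$ is open. So there is a finite set $\mathcal I$, containing the unit multi-indices, whose constraints already imply $\sqrt{q/\lambda}\in\mathcal O$.

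Given $\beta$, maximize $q^\beta$ over positive $q$ subject to the constraints in $\mathcal I$. This is a feasible and bounded linear program in $\log q$. By duality, there are a maximizer $q$ and weights $\mu_{\beta'}\ge0$ such that

$$
\beta=\sum_{\beta'\in\mathcal I}\mu_{\beta'}\beta',\qquad q^{-\beta}=\prod_{\beta'\in\mathcal I}b_{\beta'}^{\mu_{\beta'}} .
$$

Round the weights down to integers. What remains of $\beta$ is a sum of a bounded number of unit multi-indices. Thus (C.8) gives

$$
b_\beta\ge q^{-\beta}/C'\ge\lambda^{-|\beta|}m_\beta^{-2}/C' .
$$

Together with (C.7), this proves (C.6).

### Conclusion of the proof

Let $F$ and $G$ be homogeneous of degrees $d-k$ and $k$. The kernel of $FG$ at $S$ is the sum of $F(S')G(S'')$ over the $\binom dk$ splittings $S=S'\sqcup S''$ of these sizes. Cauchy–Schwarz and Lemma 2.1(b) give

$$
\|FG\|_*\le\binom dk^{1/2}\|F\|_*\|G\|_* .
$$

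Apply this to (C.5), and use (C.2), (C.4) and (C.6). There are at most $(d+1)^D$ multi-indices of order at most $d$, so

$$
\|h_d\|_*\le C'(d+1)^D\sum_{k=0}^d\binom dk\lambda^{d-k}\Big(\frac2{\varrho\sqrt{c_0}}\Big)^k
=C'(d+1)^D\Big(\lambda+\frac2{\varrho\sqrt{c_0}}\Big)^d .
$$

Take $d$th roots and let $d\to\infty$. Since $\lambda\in(1,2]$ and $\varrho\ge1$ were arbitrary, $\limsup_d\|h_d\|_*^{1/d}\le1$. This proves statement 2, and with it Theorem 3.6. ∎
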